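# A Short Regret Analysis of Dynamic Causal Bandits, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Causal Multi-Armed Bandits (DCMAB) choose actions for $N$ agents over $T<N$ rounds by completing two agent-time reward matrices. We revisit the main regret theorem of *Nonstationary Latent Bandits*, which introduced the algorithm. The theorem cannot be proved as printed: its dependence on $N$ fails for noiseless rank-one rewards with a constant treatment effect. We give a short proof of a corrected bound for the unchanged algorithm. It keeps the first term and both powers of $T$, and has $N^{1+\omega}$ in place of $N^{2\omega}$. The proof rests on the inequality $x^2\ge 2hx-h^2$ and one net argument, and uses no matrix completion theorem. A longer refinement needs no margin condition. For bounded rank, a fixed gap and our choice of penalty, it also determines exactly when the printed bound holds.

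## 1 Introduction

When many agents face the same changing environment, their rewards can be pooled to learn which action suits each of them. *Nonstationary Latent Bandits*, cited below as NLB, does this by combining matrix completion with epsilon-greedy exploration. Its Theorem 1 asserts that the dynamic regret is $\mathcal O(B_{N,T})$, where

$$B_{N,T}=\frac{N^{1-\omega}T^{1-\alpha}}{\sqrt{\log(N+T)}}+S(N)\log(N)\,N^{2\omega}T^{1/2+\alpha}.\tag{1}$$

Here $\omega,\alpha\in(0,1/2)$ set the exploration rate, and $S(N)$ is the rank times the squared noise level, maximized over arms. Two examples show why (1) needs correction.

**Example 1: An untried arm** If exploration is rare and the horizon is short, a constant fraction of the agents never explore the better arm. Matrix completion fills their rows with zeros, so they may never choose it.

**Example 2: A small group** If an arm has nonzero rewards only for a small group, the penalty can erase the group's signal even though its members explore.

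A proof of a corrected bound faces two challenges.

**Challenge 1 Adaptive Sampling** The observed entries depend on earlier noise, so recovery theorems for independent sampling do not apply directly.

**Challenge 2 Unbounded Estimates** DCMAB does not constrain the entries of its estimates. The usual restricted strong convexity arguments rely on such a constraint.

**Contributions** We make three contributions.

First, we prove a corrected theorem without estimating the full matrices (Theorem 1). Wrong decisions force large errors on the explored entries, and the objective function controls those errors directly. This handles both challenges.

Second, we disprove the printed bound (Proposition 1). No tuning repairs it, and neither does leaving a fixed burn-in period out of the regret.

Finally, we allow arbitrary agent-specific effects, and recover (1) itself in a range that is sharp for bounded rank and our penalty (Theorem 2).

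## 2 Related Work

**Bandits with matrix completion** The closest work is NLB, and we know of no other proof of its theorem. Its outline separates exploration from estimation error, then combines a margin condition with a matrix completion bound. We keep only the first step. Duan et al. (2024) study a different epsilon-greedy method based on online gradient descent. Mehrotra et al. (2026) obtain row-wise guarantees for treatment effects in offline panels.

**Nuclear norm estimation** Negahban & Wainwright (2012), Klopp (2014) and Athey et al. (2021) bound the error on the whole matrix under entrywise constraints. Theorem 1 needs only the standard comparison of the objective at the estimate and at the truth (see e.g., Rohde & Tsybakov, 2011; Koltchinskii et al., 2011). Theorem 2 also uses the tangent space method of Candès & Recht (2009) and one step of the certificate construction of Gross (2011) and Recht (2011), bounded through row and column norms as in Chen (2015).

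**Nonuniform observation patterns** Comparing a mask with a constant matrix in operator norm is familiar from deterministic completion (Heiman et al., 2014; Foucart et al., 2019). Masks that contain a uniform random sample are studied by Cheng & Ge (2018), and forced samples are a standard device in bandits (Goldenshluger & Zeevi, 2013). We apply these ideas to a linear lower bound on the squared error, which removes the need for an entrywise constraint.

## 3 Framework

Agent $i\le N$ has potential rewards $R_{i,t}(a)=\mu_{i,t}(a)+E_{i,t}(a)$ for $a\in\{0,1\}$ and $t\le T<N$. As in NLB, each agent observes the potential reward of its own action, and actions do not alter potential rewards. The means are independent of the noise, and we condition on them.

**C 1.** (Rewards) We have $|\mu_{i,t}(a)|\le L$, and $\tau_i=\mu_{i,t}(1)-\mu_{i,t}(0)$ does not depend on $t$. The noise variables are independent, with $\mathbb E e^{\theta E_{i,t}(a)}\le e^{\theta^2\sigma_a^2/2}$ for all $\theta\in\mathbb R$.

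**C 2.** (Gap) For a constant $g\in(0,2L]$, every nonzero $\tau_i$ satisfies $|\tau_i|\ge g$.

NLB's theorem assumes that $\tau_{i,t}=\tau$ is a constant, which gives C2 with $g=|\tau|$ unless the expected regret is zero. If that hypothesis is read as allowing arbitrary $\tau_i$, Theorem 2(i) applies without C2.

*Remark* 1. The version of NLB available to us omits the appendix. Its main text describes A4 and A5 as boundedness conditions on rewards, and A6 as a margin condition. Our upper bounds use only the conditions stated here. Our counterexamples have bounded deterministic rewards and one common effect bounded away from zero, so conditions of those kinds do not exclude them.

DCMAB plays uniformly for $t_0\ge1$ rounds. In round $t>t_0$, put $n=t-1$. Let $\mathbf R(a),\mathbf M(a),\mathbf E(a)$ be the $N\times n$ matrices of rewards, means and noise, and let $\mathbf W(a)$ indicate where arm $a$ was played. The algorithm computes

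$$\widehat{\mathbf M}(a)\in\arg\min_{\mathbf X}\ \|\mathbf W(a)\circ\{\mathbf X-\mathbf R(a)\}\|_F^2+\Lambda_n\|\mathbf X\|_*.\tag{2}$$

This is NLB's equation (3) with $\Lambda_n=Nn\lambda_n$. Let $\widetilde\tau_i$ be the mean of row $i$ of $\widehat{\mathbf M}(1)-\widehat{\mathbf M}(0)$. Agent $i$ plays uniformly with probability

$$\epsilon_t=\frac{c}{N^\omega t^\alpha\sqrt{\log(N+t)}},$$

and otherwise plays the greedy arm $\mathbf I\{\widetilde\tau_i>0\}$. The regret $\mathcal R_{N,T}$ is the total reward lost relative to the arms $\mathbf I\{\tau_i>0\}$.

We write $\|\cdot\|$ for the operator norm, $\mathbf J$ for the all-ones matrix, $\ell=\log N$ and $\sigma=\max_a\sigma_a$. Let $r\ge1$ be the largest rank of the mean matrices. Implied constants may depend on the positive constants $c,\omega,\alpha,L,\sigma_0,\sigma_1,t_0$, and on $g$ when C2 is assumed. Thus $r\asymp S(N)$. We take $N$ large, so that in particular $\epsilon_t\le1$. Since $\epsilon_t\asymp N^{-\omega}t^{-\alpha}\ell^{-1/2}$,

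$$\sum_{t\le T}\epsilon_t=\mathcal O(T\epsilon_T),\qquad \sum_{t\le T}\epsilon_t^2=\mathcal O(T\epsilon_T^2),\qquad \sum_{t\le T}\frac1{t\epsilon_t^2}=\mathcal O(\epsilon_T^{-2}).\tag{3}$$

In this notation, $B_{N,T}\asymp NT\epsilon_T+rT^{1/2-\alpha}\epsilon_T^{-2}$.

## 4 From Observed Errors to Decisions

In this section, we bound the loss of the greedy choices in a fixed round $t>t_0$.

### 4.1 The Exploration Mask

Set $q_s=1/2$ for $s\le t_0$ and $q_s=\epsilon_s/2$ afterwards. Draw independent uniform variables $\xi_{i,s}\in[0,1]$. We realize DCMAB by *forcing* arm 0 when $\xi_{i,s}<q_s$, forcing arm 1 when $\xi_{i,s}>1-q_s$, and playing greedily otherwise.

Put $p=q_t$, and for $s\le n$ define

$$Z_{i,s}(0)=\mathbf I\{\xi_{i,s}<p\},\qquad Z_{i,s}(1)=\mathbf I\{\xi_{i,s}>1-p\}.$$

Each $\mathbf Z(a)$ has independent Bernoulli$(p)$ entries. Since $q_s\ge p$, we have $\mathbf Z(a)\le\mathbf W(a)$ entrywise, whatever the greedy choices were.

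### 4.2 The Cost of Wrong Decisions

Let $G_t(\delta)$ be the sum of $|\tau_i|$ over agents whose greedy arm is wrong and for whom $|\tau_i|\ge2\delta$. The current action is independent of the current noise, so

$$\mathbb E\mathcal R_{N,T}\le 2LN\Big(t_0+\sum_{t\le T}\epsilon_t\Big)+\sum_{t_0<t\le T}\mathbb E\,G_t(0).\tag{4}$$

Write $\mathbf D(a)=\widehat{\mathbf M}(a)-\mathbf M(a)$. The main step is deterministic.

**Lemma 1** (Wrong Decisions). *For every $\delta>0$,*

$$G_t(\delta)\le\frac1{pn}\sum_{a=0}^1\left[\frac{\|\mathbf W(a)\circ\mathbf D(a)\|_F^2}{\delta}+\|\mathbf Z(a)-p\mathbf J\|\Big\{2\|\mathbf D(a)\|_*+\delta\sqrt{Nn}\Big\}\right].$$

*Proof.* Fix an arm and a vector $\boldsymbol h\in[-\delta,\delta]^N$. The matrix $\mathbf A=\operatorname{diag}(\boldsymbol h)(2\mathbf D-\boldsymbol h\mathbf 1')$ has entries $2h_iD_{i,s}-h_i^2\le D_{i,s}^2$, and $\|\mathbf A\|_*\le\delta(2\|\mathbf D\|_*+\delta\sqrt{Nn})$. Writing $\bar D_i$ for the row means of $\mathbf D$ and using $\mathbf Z\le\mathbf W$, we get

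$$pn\sum_i(2h_i\bar D_i-h_i^2)=\langle\mathbf Z,\mathbf A\rangle-\langle\mathbf Z-p\mathbf J,\mathbf A\rangle\le\|\mathbf W\circ\mathbf D\|_F^2+\|\mathbf Z-p\mathbf J\|\,\|\mathbf A\|_*.$$

Take $h_i=-\delta\operatorname{sign}(\tau_i)$ for the agents counted in $G_t(\delta)$, and $h_i=0$ for the rest. Apply the display with $\boldsymbol h$ for arm 1 and $-\boldsymbol h$ for arm 0, and add. The left side becomes $pn\sum_i\{2h_i(\widetilde\tau_i-\tau_i)-2h_i^2\}$. A counted agent has $\tau_i\widetilde\tau_i\le0$, so its summand is at least $2\delta|\tau_i|-2\delta^2\ge\delta|\tau_i|$. Divide by $pn\delta$. ∎

## 5 Regret Analysis

We now state the corrected theorem, and then show that a correction is necessary.

**Theorem 1** (Corrected Regret Bound for DCMAB). *Under C1 and C2, with $\Lambda_n=32\sigma\sqrt N$, for all $0<\omega,\alpha<1/2$ and $T<N$,*

$$\mathbb E\mathcal R_{N,T}=\mathcal O\left(\frac{N^{1-\omega}T^{1-\alpha}}{\sqrt{\log(N+T)}}+\sqrt{S(N)\log N}\;N^{1+\omega}T^{1/2+\alpha}\right).$$

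The proof is in Appendix A.1. A net argument bounds the operator norms of the centered mask and the observed noise. Optimality in (2) then bounds the other two quantities in Lemma 1.

**Proposition 1** (Failure of the Printed Bound). *Each statement below holds on instances with bounded deterministic rewards, rank at most one and a common constant effect $\tau\neq0$. Take $\sigma_0=\sigma_1=1$, so that $S(N)=1$.*

*(a) Let $T=\lfloor N^\beta\rfloor$ with $0<\beta<\min(\omega,1-2\omega)$. Then $B_{N,T}=o(N)$, but every algorithm has expected regret at least $N/2$ on some instance.*

*(b) For the same $T$, any fixed $t_0$ and any positive penalties, DCMAB has expected regret $\Omega(NT)$ after the burn-in on some instance.*

*(c) Let $2t_0\le T<N$, and suppose that $\Lambda_n\ge\Lambda\ge\kappa\sqrt N$ for all $n$, where $\kappa>0$ is constant. Then DCMAB has expected regret $\Omega\{\min(NT,\Lambda^2\epsilon_T^{-2})\}$ after the burn-in on some instance.*

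The proof is in Appendix A.2. Comparing (c) with $B_{N,T}\asymp NT\epsilon_T+T^{1/2-\alpha}\epsilon_T^{-2}=o(NT)$ shows that the printed bound fails whenever

$$T\epsilon_T^3=o(\Lambda^2/N).\tag{5}$$

If $\omega+\alpha\ge1/3$, this covers every horizon $2t_0\le T<N$.

For bounded rank, Theorem 1 gives regret $o(NT)$ when $T\epsilon_T^2\to\infty$. By (c), the same penalty can give linear regret when $T\epsilon_T^2$ stays bounded. The short proof therefore finds the exact threshold for sublinear regret with this penalty.

## 6 Extensions

A sharper bound on the observed error removes the gap condition. Lemma 1 is used unchanged.

**Theorem 2** (Refined Regret Bound for DCMAB). *Assume C1, and let $\Lambda_n=K\sqrt{rN\log N}$ for a sufficiently large constant $K$.*

*(i) With no gap or margin condition,*

$$\mathbb E\mathcal R_{N,T}=\mathcal O\left(\frac{N^{1-\omega}T^{1-\alpha}}{\sqrt{\log(N+T)}}+S(N)\log(N)\,N^{1+\omega}T^{1/2+\alpha}\right).$$

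*(ii) Under C2, $\mathbb E\mathcal R_{N,T}=\mathcal O(NT\epsilon_T+r^2N\epsilon_T^{-2}\log N)$. In particular, the printed bound $\mathcal O(B_{N,T})$ holds whenever $T\epsilon_T^3=\Omega(r^2\log N)$.*

The proof is in Appendix A.3. It assumes no incoherence, because the singular vectors belonging to large singular values of a bounded matrix automatically have small entries.

For bounded rank, a fixed gap and this penalty, part (ii) matches (5). The printed bound holds if $T\epsilon_T^3/\log N$ is bounded away from zero, and fails if this ratio tends to zero with $T\ge2t_0$.

## 7 Discussion and Open Questions

DCMAB uses only the signs of row averages, and its regret can be bounded without recovering the reward matrices. Two questions remain. First, penalties of order $o(\sqrt N)$ cannot rescue (1) in general, but they might enlarge the range in which it holds. Second, we do not know the best dependence on the rank. We have not treated NLB's contextual algorithms, although its DCCB reduces to DCMAB when the context is the constant 1.

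## Appendix A Proofs

### A.1 Proof of Theorem 1

Fix a round and an arm, and write $\boldsymbol\Xi=\mathbf W\circ\mathbf E$ and $\Lambda=\Lambda_n$.

**Step 1: Operator norms.** Suppose a random $N\times n$ matrix $\mathbf X$, with $n\le N$, satisfies $\mathbb E e^{\theta\boldsymbol u'\mathbf X\boldsymbol v}\le e^{\theta^2k^2/2}$ for all $\theta$ and all unit vectors $\boldsymbol u,\boldsymbol v$. The two unit spheres have $1/4$-nets of size at most $9^N$, and $\|\mathbf X\|\le2\max\boldsymbol u'\mathbf X\boldsymbol v$ over these nets (Vershynin, 2018, Sections 4.2 and 4.4). The Chernoff and union bounds give

$$\Pr(\|\mathbf X\|>8k\sqrt N)\le81^Ne^{-8N}\le e^{-3N}.\tag{6}$$

By Hoeffding's lemma, this applies to $\mathbf Z-p\mathbf J$ with $k=1/2$.

It also applies to $\boldsymbol\Xi$ with $k=\sigma$. Given the past and the actions of round $s$, the variable $v_s\sum_iu_iW_{i,s}E_{i,s}$ has moment generating function at most $e^{\theta^2\sigma^2v_s^2/2}$, and successive conditioning multiplies these bounds. Hence, with probability at least $1-4e^{-3N}$, both arms satisfy

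$$\|\mathbf Z-p\mathbf J\|\le4\sqrt N,\qquad\|\boldsymbol\Xi\|\le8\sigma\sqrt N=\Lambda/4.$$

**Step 2: Optimality.** Comparing the objective (2) at $\widehat{\mathbf M}$ and at $\mathbf M$ gives

$$\|\mathbf W\circ\mathbf D\|_F^2\le2\langle\boldsymbol\Xi,\mathbf D\rangle+\Lambda(\|\mathbf M\|_*-\|\widehat{\mathbf M}\|_*).\tag{7}$$

When $\|\boldsymbol\Xi\|\le\Lambda/4$, the right side is at most $2\Lambda\|\mathbf M\|_*-\frac\Lambda2\|\mathbf D\|_*$, because $\|\widehat{\mathbf M}\|_*\ge\|\mathbf D\|_*-\|\mathbf M\|_*$. Therefore

$$\|\mathbf W\circ\mathbf D\|_F^2\le2\Lambda\|\mathbf M\|_*,\qquad\|\mathbf D\|_*\le4\|\mathbf M\|_*,\tag{8}$$

where $\|\mathbf M\|_*\le\sqrt r\,\|\mathbf M\|_F\le L\sqrt{rNn}$.

**Step 3: Summation.** Take $\delta=g/2\le L$, so that $G_t(0)=G_t(\delta)$ by C2. On the event of Step 1, Lemma 1 and (8) give

$$G_t(0)\le\frac{2}{pn}\Big(\frac{128\sigma}{g}+36\Big)LN\sqrt{rn}=\mathcal O\Big(\frac{N\sqrt r}{\epsilon_t\sqrt n}\Big).$$

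The complementary event contributes at most $8LNe^{-3N}$ in expectation. By (3) and (4),

$$\mathbb E\mathcal R_{N,T}=\mathcal O\big(NT\epsilon_T+N\sqrt{rT}/\epsilon_T\big),$$

where the second term absorbs the burn-in. Substituting $\epsilon_T$ proves the theorem. ∎

### A.2 Proof of Proposition 1

**Part (a).** Give all agents the constant rewards $(R(0),R(1))=(1,2)$, or give them all $(2,1)$. The first actions have the same distribution in both instances, so the two expected first-round regrets sum to $N$. Later regret is nonnegative. Meanwhile $B_{N,T}=\mathcal O(N^{1-\omega+\beta}+N^{2\omega+\beta}\ell)=o(N)$.

For the other parts we use the following fact.

> ($\ast$) Each row of a minimizer of (2) either vanishes or has positive inner product with that row of $\mathbf W\circ\mathbf R$.

Indeed, zeroing a nonzero row $\boldsymbol x'$ subtracts $\boldsymbol x\boldsymbol x'$ from $\mathbf X'\mathbf X$. No singular value increases and at least one decreases, so the penalty strictly decreases. In a minimizer, the row must therefore fit its observations strictly better than zero does. Expanding the squares gives ($\ast$).

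**Part (b).** Use the rewards $(1,2)$. Suppose agent $i$ has played only arm 0 so far. By ($\ast$), its row of $\widehat{\mathbf M}(1)$ vanishes and its row of $\widehat{\mathbf M}(0)$ has nonnegative sum. Thus $\widetilde\tau_i\le0$, and its greedy arm is 0.

By induction, an agent that is never forced to play arm 1 never plays it. This has probability

$$2^{-t_0}\prod_{t_0<t\le T}(1-\epsilon_t/2)=2^{-t_0}\{1-o(1)\},$$

since $\sum_t\epsilon_t=\mathcal O(N^{\beta-\omega})$. Each such agent loses $T-t_0$ after the burn-in.

**Part (c).** Put $Q=\sum_{s\le T}q_s^2$. Then $Q<N$, and $Q=\mathcal O(1+T\epsilon_T^2)$ by (3). Set

$$b=\min\{N,\lfloor\Lambda^2/(\kappa^2Q)\rfloor\}\ge1,\qquad\tau=\min(1,\kappa/20).$$

Give the first $b$ agents the rewards $(0,\tau)$, and the others $(-\tau,0)$. Both mean matrices have rank at most one, and every effect equals $\tau$.

Let the $N\times T$ matrix $\mathbf Z^*$ indicate the forced plays of arm 1 by the first $b$ agents. Its entries are independent, and $\|\mathbb E\mathbf Z^*\|=\sqrt{bQ}$. By (6), with probability at least $1-e^{-3N}$,

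$$\tau\|\mathbf Z^*\|\le\tau(\sqrt{bQ}+4\sqrt N)\le5\tau\Lambda/\kappa\le\Lambda/4.$$

We claim that on this event the first $b$ agents play arm 1 only when forced. This holds during the burn-in. If it holds through round $n$, then $\mathbf W(1)\circ\mathbf R(1)$ consists of the first $n$ columns of $\tau\mathbf Z^*$. The arm-1 objective at any $\mathbf X\ne0$ then exceeds its value at zero by at least

$$-2\langle\mathbf W(1)\circ\mathbf R(1),\mathbf X\rangle+\Lambda\|\mathbf X\|_*\ge\tfrac\Lambda2\|\mathbf X\|_*>0.$$

So $\widehat{\mathbf M}(1)=0$. By ($\ast$), the first $b$ rows of $\widehat{\mathbf M}(0)$ also vanish. These agents' greedy arm in round $n+1$ is 0, which proves the claim.

In each round after the burn-in, each of these agents therefore loses $\tau$ with probability at least $1/2-e^{-3N}\ge1/4$. The expected regret is at least

$$\frac{\tau bT}8=\Omega\Big\{\min\Big(NT,\frac{\Lambda^2T}{1+T\epsilon_T^2}\Big)\Big\}=\Omega\{\min(NT,\Lambda^2\epsilon_T^{-2})\},$$

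where the last step uses $\Lambda^2\ge\kappa^2N$. ∎

### A.3 Proof of Theorem 2

We use two published inequalities, each with failure probability $N^{-2}$.

*Matrix Bernstein* (Tropp, 2012, Theorem 1.6). Let $\mathbf X_k$ be finitely many independent centered matrices, with both dimensions at most $N^2$. Suppose $\|\mathbf X_k\|\le b$, and both $\|\sum\mathbb E\mathbf X_k\mathbf X_k'\|$ and $\|\sum\mathbb E\mathbf X_k'\mathbf X_k\|$ are at most $v$. Then $\|\sum\mathbf X_k\|\le C(\sqrt{v\ell}+b\ell)$ for an absolute constant $C$.

*Self-normalized bound* (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\boldsymbol x_k$ be predictable vectors, and let $\zeta_k$ be adapted and conditionally $\sigma$-sub-Gaussian. For fixed $p>0$, put $\boldsymbol z=\sum\zeta_k\boldsymbol x_k$ and $\Gamma=pI+\sum\boldsymbol x_k\boldsymbol x_k'$. Then $\boldsymbol z'\Gamma^{-1}\boldsymbol z\le\sigma^2\{\log\det(\Gamma/p)+4\ell\}$.

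Fix a round and an arm, and write $\Lambda=K\sqrt{rN\ell}$. Since $\omega+\alpha<1$, we have $p\ge\ell/N$ for large $N$. Steps 1–3 show that, with probability $1-\mathcal O(N^{-2})$,

$$\|\mathbf W\circ\mathbf D\|_F^2=\mathcal O(r^2N\ell/p).\tag{9}$$

By (6), we may assume $\|\boldsymbol\Xi\|\le\Lambda/8$, so (8) holds.

**Step 1: Large singular values.** Put $\eta=K_1L\sqrt{rN\ell}/p$, where $K_1$ is a large absolute constant. Split the singular value decomposition as $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V'+\mathbf M_2$, where $\boldsymbol\Sigma$ contains the singular values above $\eta$. Then $\|\mathbf M_2\|_*\le r\eta$. If there are no such values, (8) already gives (9).

Otherwise, $\mathbf U=\mathbf M\mathbf V\boldsymbol\Sigma^{-1}$ and $\mathbf V=\mathbf M'\mathbf U\boldsymbol\Sigma^{-1}$. All their rows thus have squared norm at most

$$\nu=L^2N/\eta^2=p^2/(K_1^2r\ell).$$

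Define the orthogonal projection $\mathcal P\mathbf X=\mathbf X-(I-\mathbf U\mathbf U')\mathbf X(I-\mathbf V\mathbf V')$. Its range $\mathcal T$ has dimension at most $2rN$. The matrices $\mathbf F_{i,s}=\mathcal P(\boldsymbol e_i\boldsymbol e_s')$ satisfy $\|\mathbf F_{i,s}\|_F^2\le2\nu$, and $\sum\mathbf F_{i,s}\otimes\mathbf F_{i,s}$ is the identity on $\mathcal T$.

Let $\mathbf H=\mathbf U\mathbf V'\in\mathcal T$ and $\mathbf Y=\mathbf Z\circ\mathbf H/p$. The absolute entries, squared row norms and squared column norms of $\mathbf H$ are all at most $\nu$. Matrix Bernstein therefore applies with $b=v=2\nu/p$ to both sums

$$\sum_{i,s}\Big(\frac{Z_{i,s}}p-1\Big)\mathbf F_{i,s}\otimes\mathbf F_{i,s},\qquad\sum_{i,s}\Big(\frac{Z_{i,s}}p-1\Big)H_{i,s}\boldsymbol e_i\boldsymbol e_s'.$$

The first is the operator $\mathbf X\mapsto\mathcal P(\mathbf Z\circ\mathbf X)/p-\mathbf X$ on $\mathcal T$, and the second is $\mathbf Y-\mathbf H$. For large $K_1$, both have operator norm at most $\sqrt{p/r}/8$. Using $\mathbf Z\le\mathbf W$ and $\|\mathbf H\|_F^2\le r$, we obtain

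$$p\|\mathbf X\|_F^2\le2\|\mathbf W\circ\mathbf X\|_F^2\quad\text{for all }\mathbf X\in\mathcal T,\tag{10}$$

$$\|\mathbf Y\|_F^2\le2r/p,\qquad\|\mathcal P(\mathbf Y-\mathbf H)\|_F\le\sqrt p/8,\qquad\|\mathbf Y-\mathbf H\|\le1/8.\tag{11}$$

**Step 2: Noise on $\mathcal T$.** Condition on all the $\xi_{i,s}$, and reveal the noise by round and then by agent. The vectors $W_{i,s}\mathbf F_{i,s}\in\mathcal T$ are predictable. In the self-normalized bound we have $\boldsymbol z=\mathcal P\boldsymbol\Xi$ and $\Gamma\preceq(1+p)I$, so

$$\log\det(\Gamma/p)\le2rN\log(1+1/p)=\mathcal O(rN\ell).$$

For $\mathbf X\in\mathcal T$, (10) gives $\langle\mathbf X,\Gamma\mathbf X\rangle=p\|\mathbf X\|_F^2+\|\mathbf W\circ\mathbf X\|_F^2\le3\|\mathbf W\circ\mathbf X\|_F^2$. For large $K$, the Cauchy–Schwarz inequality now yields

$$\langle\boldsymbol\Xi,\mathbf X\rangle\le\tfrac\Lambda8\|\mathbf W\circ\mathbf X\|_F\quad\text{for all }\mathbf X\in\mathcal T.\tag{12}$$

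**Step 3: Optimality.** Put $\mathbf D_1=\mathcal P\mathbf D$, $\mathbf D_2=\mathbf D-\mathbf D_1$, $x=\|\mathbf W\circ\mathbf D\|_F$ and $y=\|\mathbf D_2\|_*$. Then $\|\mathbf W\circ\mathbf D_1\|_F\le x+y$. By (12) and $\|\boldsymbol\Xi\|\le\Lambda/8$,

$$2\langle\boldsymbol\Xi,\mathbf D\rangle\le\Lambda(x/4+y/2).$$

Form $\mathbf H_2$ from $\mathbf D_2$ by replacing its nonzero singular values with ones. Its row and column spaces are orthogonal to those of $\mathbf H$, so $\|\mathbf H+\mathbf H_2\|\le1$. Hence

$$\|\widehat{\mathbf M}\|_*\ge\langle\mathbf H+\mathbf H_2,\mathbf M+\mathbf D\rangle\ge\|\mathbf M\|_*-2r\eta+\langle\mathbf H,\mathbf D\rangle+y.$$

Since $\mathbf Y$ is supported on observed entries, (10) and (11) give

$$-\langle\mathbf H,\mathbf D\rangle=-\langle\mathbf Y,\mathbf D\rangle+\langle\mathbf Y-\mathbf H,\mathbf D_1\rangle+\langle\mathbf Y-\mathbf H,\mathbf D_2\rangle\le\sqrt{2r/p}\,x+\frac{x+y}4+\frac y8.$$

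Insert these three bounds into (7). The coefficient of $y$ is negative, so $x^2\le2\Lambda\sqrt{r/p}\,x+2\Lambda r\eta$. Thus $x^2\le4\Lambda^2r/p+4\Lambda r\eta$, which is (9).

**Step 4: Summation.** Matrix Bernstein with $b=1$ and $v=Np$ gives $\|\mathbf Z-p\mathbf J\|=\mathcal O(\sqrt{Np\ell})$. Put $m_t=r^2\ell/(p^2n)$. By Lemma 1, (8) and (9), with probability $1-\mathcal O(N^{-2})$,

$$G_t(\delta)=\mathcal O\{N(m_t/\delta+\sqrt{pm_t})\}\qquad\text{for all }0<\delta\le L.$$

The exceptional events contribute $\mathcal O(NT\cdot N^{-2})=\mathcal O(1)$ to (4).

For part (i), use $G_t(0)\le2\delta N+G_t(\delta)$ with $\delta=\sqrt{m_t}$ if $\sqrt{m_t}\le L$. Otherwise use $G_t(0)\le2LN$. In both cases $G_t(0)=\mathcal O(N\sqrt{m_t})$. Summing gives

$$\mathbb E\mathcal R_{N,T}=\mathcal O\big(NT\epsilon_T+Nr\sqrt{\ell T}/\epsilon_T\big),$$

which is the stated bound.

For part (ii), take $\delta=g/2$. Then $G_t(0)=\mathcal O\{N(m_t+\epsilon_t)\}$, and (3) and (4) give

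$$\mathbb E\mathcal R_{N,T}=\mathcal O\big(NT\epsilon_T+r^2N\ell\,\epsilon_T^{-2}\big).$$

In both parts the second term absorbs the burn-in. When $T\epsilon_T^3=\Omega(r^2\ell)$, the last bound is $\mathcal O(NT\epsilon_T)=\mathcal O(B_{N,T})$. ∎
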